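\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}

\title{Deconvolution of data on a manifold under unknown noise:\\ minimax rates for the shape and for the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal on an unknown compact submanifold of $\R^d$, without boundary and of H\"older regularity $\beta\geq2$, is observed through additive noise. The noise has independent coordinates and is otherwise unknown. It may be arbitrarily large, and it need not have a density or any moment. We assume that the signal has a density bounded above and below on the manifold. We also assume an exposure condition, which every $C^2$ manifold satisfies in almost every orientation. We prove that the manifold can then be estimated up to translation, in Hausdorff distance, at rate $(\log\log n/\log n)^\beta$. This rate is minimax, and it cannot be improved when the noise is known to be Gaussian. Near the origin, the characteristic functions of the signal and of the noise can be estimated at the square of this rate, and this is minimax as well.
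\end{abstract}

\section{Introduction}

We are interested in recovering a low-dimensional shape from the observations
\begin{equation}\label{eq:model}
Y_i=X_i+\varepsilon_i\in\R^d,\qquad i=1,\ldots,n,\quad d\geq2.
\end{equation}
The $X_i$ are i.i.d., with an unknown law $\mu^\star$ carried by an unknown compact submanifold $\M^\star$. The $\varepsilon_i$ are i.i.d.\ and independent of the signal. Of their law $Q^\star$ we only know that it is a product $Q_1^\star\otimes\cdots\otimes Q_d^\star$, and no sample of the noise is available. A constant vector can always be moved from the signal to the noise, so we take the signal to be centered.

Estimating a manifold under additive noise of fixed size is hard even when the noise is known. For Gaussian noise and possibly noncompact manifolds, Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW} place the minimax Hausdorff risk between $(\log n)^{-1}$ and $(\log n)^{-1/2+\delta}$. Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} give an algorithm for large Gaussian noise, when every point of the manifold is touched by an enclosing ball. Parametric rates are available for algebraic sets and known Gaussian noise \cite{GMSS}.

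Gassiat, Le Corff and Leh\'ericy \cite{GLL} discovered that the noise law need not be known, provided that the noise has two independent blocks and the corresponding blocks of the signal are suitably dependent. Capitao-Miniconi and Gassiat \cite{CMG} studied \eqref{eq:model} when $\M^\star$ is a sphere. They obtained a nearly parametric rate for the radius, and left the case of general manifolds for later work. With Leh\'ericy \cite{CGL}, they then considered general supports and two-block noise. For compact supports, the Hausdorff rate given there is $1/\log n$ up to a power of $\log\log n$, whatever the smoothness of the support.

This leaves open whether the smoothness of a manifold is of any use when the noise is unknown. Set
$$r_n=\frac{\log\log n}{\log n}.$$
The data resolve details of size $r_n$. To locate a smooth manifold much more precisely than this, one has to know the blur accurately. The papers \cite{CMG,CGL} control it through a nearly parametric bound on the characteristic function of the signal. We shall see that no polynomial bound holds over smooth manifolds. Nevertheless, the noise can be learned well enough.

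Our results concern compact manifolds without boundary, of regularity $\beta\geq2$ and of any dimension $1\leq k<d$. The density is bounded above and below, and an exposure condition holds (see (H1)--(H3) below). They are uniform over product noises whose characteristic function is bounded below near the origin. Every product law has this property.
\begin{itemize}
\item We prove a stability theorem for the separation of the signal from the noise, see Theorem \ref{theo:stab}.
\item A minimum contrast estimator recovers the manifold at rate $r_n^\beta$ in Hausdorff distance, and the law of the signal at rate $r_n$ in Wasserstein distance. It finds the dimension and the homotopy type with exponentially small error probability, see Theorem \ref{theo:upper}. Neither rate can be improved when the noise is known to be Gaussian, see Theorem \ref{theo:lower}.
\item The minimax rate for the characteristic functions of the signal and of the noise, near the origin, is $r_n^{2\beta}$, see Theorems \ref{theo:upper} and \ref{theo:lower}.
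\end{itemize}

The main idea is to let the geometry and the noise calibrate each other. At a point where the $j$-th coordinate is maximal on the manifold, the signal has almost no thickness in the direction $e_j$. Any thickness seen there comes from the $j$-th coordinate of the noise. In rescaled units, this bounds the error on the noise by the \emph{square} of the error on the shape, while the error on the shape is at most \emph{linear} in the error on the noise. We propagate the two inequalities from coarse to fine scales by analyticity.

Section \ref{sec:ident} gives the assumptions, the stability theorem and the estimator. Section \ref{sec:rates} establishes the rates, and Section \ref{sec:discu} discusses their scope. The propositions and lemmas of Section \ref{sec:ident} are proved in Section \ref{sec:proofs}. Section \ref{sec:holo} collects three facts on holomorphic functions.

\section{Identifiability and estimation method}\label{sec:ident}

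We write $e_1,\ldots,e_d$ for the canonical basis, $B(x,r)$ for open Euclidean balls and $\D(R)=\{z\in\C:|z|\leq R\}$. The Hausdorff and $1$-Wasserstein distances are $d_H$ and $W_1$, and $\Phi_\mu(t)=\int e^{it\cdot y}d\mu(y)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and on the parameters $\beta,\Lambda,\nu,c_\nu$ introduced next.

\subsection{Preliminaries: signals and noises}

Fix $\beta\geq2$ and $\Lambda\geq2$, and let $l=\lceil\beta\rceil-1$. Let $\G=\G(\beta,\Lambda)$ be the set of centered probability measures $\mu$ with the following properties. The support $\M$ of $\mu$ is a compact submanifold of $B(0,\Lambda)$ without boundary, of some dimension $k\in\{1,\ldots,d-1\}$, with tangent spaces $E_x$, and:
\begin{itemize}
\item[(H1)] For each $x\in\M$ there is $g_x:E_x\cap B(0,1/\Lambda)\to E_x^\perp$ such that the \emph{patch} $\{x+v+g_x(v)\}$ is contained in $\M$ and contains $\M\cap B(x,1/\Lambda)$. Moreover $g_x(0)=0$, $Dg_x(0)=0$, the derivatives of orders $1,\ldots,l$ are bounded by $\Lambda$, and $D^lg_x$ is $(\beta-l)$-H\"older with constant $\Lambda$.
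\item[(H2)] $\Lambda^{-1}r^k\leq\mu(B(x,r))\leq\Lambda r^k$ for all $x\in\M$ and $0<r\leq1$.
\item[(H3)] For each $j$ there are $x\in\M$ and a unit vector $u\perp e_j$ such that $u\cdot(x-y)\geq|x-y|^2/\Lambda$ for all $y\in\M$, and $v\mapsto-u\cdot g_x(v)-|v|^2/(2\Lambda)$ is convex.
\end{itemize}
The classes increase with $\Lambda$. Assumption (H1) is a standard regularity condition, see \cite{AL}. Assumption (H2) says that the density is bounded above and below; it need not be continuous.

For a $C^2$ manifold and $\Lambda$ large, (H3) holds as soon as two coordinates each have a unique and nondegenerate maximum on $\M$. It also holds for every sphere. It is a local version of the exposure condition of \cite{FILN}, and it plays the role of the geometric conditions in \cite[Section 5]{CGL}. Some such assumption is needed. Indeed, the uniform law on two disjoint spheres, translates of each other along $e_1$, is also the law of one sphere plus a two-point noise. The assumption is generic in the following sense.

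\begin{proposition}\label{prop:generic}
Let $\mu$ be centered and satisfy (H1) and (H2), with a support of class $C^2$. For almost every rotation, the image of $\mu$ belongs to $\G(\beta,\Lambda')$ for some $\Lambda'$.
\end{proposition}

We shall use three consequences of (H1) and (H2). Let $\pi_x$ be the orthogonal projection on $E_x$, and let $q_x$ be the Taylor polynomial of $g_x$ at $0$ of degree $l$. It has no term of degree less than $2$. For all $x,y\in\M$, with $w=\pi_x(y-x)$,
\begin{equation}\label{eq:taylor}
|y-x-w|\leq C|y-x|^2,\qquad |y-x-w-q_x(w)|\leq C|y-x|^\beta .
\end{equation}
This follows from Taylor's formula on the patch and from boundedness outside it. A sum over dyadic shells gives, for all $x\in\R^d$ and $0<h\leq1$,
\begin{equation}\label{eq:mass}
\int(1+|y-x|/h)^{-d}\,d\mu(y)\leq Ch^k .
\end{equation}

For $\nu\in(0,1]$ and $c_\nu\in(0,1)$, let $\Q(\nu,c_\nu)$ be the set of product laws $Q_1\otimes\cdots\otimes Q_d$ such that $|\Phi_{Q_j}|\geq c_\nu$ on $[-\nu,\nu]$ for all $j$. Every product law belongs to one of these classes.

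\subsection{Stability theorem}\label{subsec:stab}

Following the idea of \cite{GLL}, we eliminate the noise by considering
$$H(\Phi,\Psi)(t)=\Psi(t)\prod_{j=1}^d\Phi(t_je_j)-\Phi(t)\prod_{j=1}^d\Psi(t_je_j).$$
For every product law $Q$,
\begin{equation}\label{eq:elim}
H(\Phi\Phi_Q,\Psi)=\Phi_Q\,H(\Phi,\Psi).
\end{equation}

\begin{theorem}\label{theo:stab}
Let $\nu\in(0,1]$. There are $C,\epsilon_0>0$, depending only on $d,\beta,\Lambda,\nu$, with the following property. Let $\mu,\tilde\mu\in\G$ have supports $\M,\tilde\M$, and assume that
$$\|H(\Phi_\mu,\Phi_{\tilde\mu})\|_{L^2([-\nu,\nu]^d)}\leq\epsilon,\qquad 0<\epsilon\leq\epsilon_0 .$$
Then $\M$ and $\tilde\M$ have the same dimension and the same homotopy type. Moreover, with $r=\log\log(1/\epsilon)/\log(1/\epsilon)$,
$$d_H(\M,\tilde\M)\leq Cr^\beta,\qquad W_1(\mu,\tilde\mu)\leq Cr,\qquad \sup_{[-1,1]^d}|\Phi_\mu-\Phi_{\tilde\mu}|\leq Cr^{2\beta}.$$
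\end{theorem}

In particular the model is identifiable. If $\mu*Q=\tilde\mu*\tilde Q$ with $Q,\tilde Q$ product laws, then $H(\Phi_\mu,\Phi_{\tilde\mu})$ vanishes near $0$, so $\mu=\tilde\mu$. Then $Q=\tilde Q$, since the real zeros of $\Phi_\mu$ are nowhere dense.

We now state the steps of the proof. Write $\Phi=\Phi_\mu$, $\tilde\Phi=\Phi_{\tilde\mu}$ and $H=H(\Phi,\tilde\Phi)$. These functions are entire. The first step is a quantitative form of the dependence assumption of \cite{GLL}, and it is the only place where (H3) is used.

\begin{lemma}\label{lem:dep}
There is $L\geq1$ such that for all $\mu\in\G$, all $j$, all $T\geq1$ and all $z\in\D(T)$, there exists $t\in\D(LT)^d$ with $t_j=z$ and $|\Phi_\mu(t)|\geq e^{-LT}$.
\end{lemma}

The identifiability proof of \cite{GLL} compares zeros and applies Hadamard's theorem. The next proposition is a substitute for that argument on a bounded domain and for approximate identities.

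\begin{proposition}\label{prop:factor}
There are $L_1,L_2\geq1$ such that the following holds for $\mu,\tilde\mu\in\G$ and $T\geq1$. If $|H|\leq e^{-L_2T}$ on $\D(L_1T)^d$, there are functions $a_1,\ldots,a_d$, holomorphic near $\D(T)$, with $a_j(0)=a_j'(0)=0$ and $|a_j|\leq CT$ on $\D(T)$, such that
\begin{equation}\label{eq:factor}
\Big|\tilde\Phi(t)-\Phi(t)\exp\sum_ja_j(t_j)\Big|\leq e^{-T},\qquad t\in\D(T)^d .
\end{equation}
\end{proposition}

The $a_j$ measure the discrepancy between the noises that would go with $\mu$ and $\tilde\mu$. For a scale $h\in[2/T,1]$, set
$$\alpha(h)=\max_j\sup_{\D(2/h)}|a_j|,\qquad \psi_j(\xi)=e^{a_j(\xi/h)} .$$
The next two lemmas hold in the setting of Proposition \ref{prop:factor}. The first bounds the error on the shape by the error on the noise, and the second goes in the opposite direction.

\begin{lemma}\label{lem:shape}
There is $c_0>0$ such that, if $h\leq c_0$ and $\alpha(h)\leq c_0$, then $\M$ and $\tilde\M$ have the same dimension and
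$$d_H(\M,\tilde\M)\leq C(h^\beta+h\alpha(h)),\qquad W_1(\mu,\tilde\mu)\leq C(h+\alpha(h)).$$
\end{lemma}

\begin{lemma}\label{lem:noise}
There are $\kappa\in(0,1/2)$ and $c_0>0$ such that, if $h\leq c_0$ and $\alpha(h)\leq h^{1/2}$, then for all $j$,
$$\sup_{\xi\in[-1/2,1/2]}|\psi_j''(\xi)|\leq C\big(h^{2\beta-2}+h^\kappa\alpha(h)\big).$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theo:stab}]
Let $m=\lfloor1/r\rfloor$, so that $\epsilon\leq m^{-m}$. We have $|H(t)|\leq2\exp(2\Lambda\sum_j|t_j|)$ on $\C^d$. By Lemma \ref{lem:extra}, $|H|\leq e^{-m}$ on $\D(cm)^d$. Hence Proposition \ref{prop:factor} applies with $T=c'm$, for a small constant $c'$. By decreasing $\epsilon_0$ we may take $T$ as large as we wish.

Define $\vartheta\in(0,1)$ by $\kappa\vartheta/(1-\vartheta)=2\beta+4$, and let $K$ be given by Lemma \ref{lem:two}. Set $h_0=T^{-1/4}$. We claim that
\begin{equation}\label{eq:boot}
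K/T\leq h\leq h_0\ \text{ and }\ \alpha(h)\leq h^{1/2}\quad\Longrightarrow\quad\alpha(h/2)\leq h^{2\beta-2-\kappa}.
\end{equation}
Write $\alpha'=\alpha(h/2)\geq\alpha(h)$, and suppose that $\alpha'>h^{2\beta-2-\kappa}$. Lemma \ref{lem:noise} then gives $|\psi_j''|\leq Ch^\kappa\alpha'$ on $[-1/2,1/2]$. On this interval,
$$|a_j(\xi/h)|\leq2|\psi_j(\xi)-1|\leq Ch^\kappa\alpha',$$
because $\alpha(h)\leq1/2$, $\psi_j(0)=1$ and $\psi_j'(0)=0$. On $\D(K)$ we have $|a_j(\cdot/h)|\leq CT\leq Ch^{-4}$. Lemma \ref{lem:two} yields
$$\alpha'\leq C(h^\kappa\alpha')^\vartheta h^{-4(1-\vartheta)},$$
that is, $\alpha'\leq Ch^{2\beta}$. This is a contradiction when $T$ is large, and \eqref{eq:boot} follows.

By the Schwarz lemma, $|a_j(z)|\leq C|z|^2/T$ on $\D(T)$. Hence $\alpha(h_0)\leq CT^{-1/2}\leq h_0^{1/2}$. Since $2\beta-2-\kappa\geq3/2$, the conclusion of \eqref{eq:boot} implies $\alpha(h/2)\leq(h/2)^{1/2}$. We may therefore apply \eqref{eq:boot} to $h_0,h_0/2,h_0/4,\ldots$ until we reach a scale $h\in[K/T,2K/T)$. At this scale,
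$$h\asymp r,\qquad\alpha(h)\leq\alpha(h/2)\leq h^{2\beta-2-\kappa}\leq h^{\beta-1}.$$

Lemma \ref{lem:shape} now gives the equality of the dimensions and the bounds on $d_H$ and $W_1$. Lemma \ref{lem:noise} gives $|\psi_j''|\leq Ch^{2\beta-2}$ on $[-1/2,1/2]$. Thus $|e^{a_j(t)}-1|=|\psi_j(ht)-1|\leq Ch^{2\beta}$ for $t\in[-1,1]$, and the third bound follows from \eqref{eq:factor}.

Finally, both supports have reach at least $c$, by \eqref{eq:taylor} and \cite[Theorem 4.18]{Fed}. The nearest point projections between them are continuous, and their compositions move points by at most $2d_H(\M,\tilde\M)$. Projecting the segments that join each point to its image shows that these compositions are homotopic to the identity.
\end{proof}

\subsection{Estimation method}

Let $\Phi_n(t)=n^{-1}\sum_{i=1}^ne^{\mathrm it\cdot Y_i}$ be the empirical characteristic function, and define
$$M_n(\mu)=\int_{[-1,1]^d}|H(\Phi_n,\Phi_\mu)(t)|^2dt .$$
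This is the contrast of \cite{GLL,CMG}, written for $d$ independent coordinates. Let $\widehat\mu\in\G$ satisfy $M_n(\widehat\mu)\leq\inf_\G M_n+1/n$. A measurable choice exists within any countable weakly dense subset of $\G$. We estimate the manifold by the support $\widehat\M$ of $\widehat\mu$. We estimate the characteristic function of $Q_j^\star$ by
$$\widehat\Psi_j(t)=\Phi_n(te_j)/\Phi_{\widehat\mu}(te_j),\qquad t\in I=[-1/\Lambda,1/\Lambda].$$
The denominator has modulus at least $\cos1$. The procedure uses $\beta$ and $\Lambda$. It does not use $k$, $\nu$ or $c_\nu$.

\section{Convergence rates of the estimators}\label{sec:rates}

\subsection{Upper bounds}

\begin{theorem}\label{theo:upper}
There is $C$, depending only on $d,\beta,\Lambda,\nu,c_\nu$, such that for all $n\geq3$, $\mu^\star\in\G$ and $Q^\star\in\Q(\nu,c_\nu)$,
$$\E\,d_H(\widehat\M,\M^\star)\leq Cr_n^\beta,\qquad\E\,W_1(\widehat\mu,\mu^\star)\leq Cr_n,$$
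$$\E\|\Phi_{\widehat\mu}-\Phi_{\mu^\star}\|_{L^2([-1,1]^d)}+\sum_{j=1}^d\E\|\widehat\Psi_j-\Phi_{Q_j^\star}\|_{L^2(I)}\leq Cr_n^{2\beta}.$$
With probability at least $1-Ce^{-n/C}$, $\widehat\M$ has the dimension and the homotopy type of $\M^\star$.
\end{theorem}

\begin{proof}
Let $\Phi_Y=\Phi_{\mu^\star}\Phi_{Q^\star}$, and let $Z_n$ be the $L^2([-1,1]^d)$ norm of
$$t\mapsto|\Phi_n-\Phi_Y|(t)+\sum_j|\Phi_n-\Phi_Y|(t_je_j).$$
Characteristic functions are bounded by $1$. Hence this function dominates $|H(\Phi_n,\Phi_\mu)-H(\Phi_Y,\Phi_\mu)|$ for every $\mu$. By \eqref{eq:elim}, $H(\Phi_Y,\Phi_{\mu^\star})=0$, so $M_n(\mu^\star)\leq Z_n^2$. Using \eqref{eq:elim} again,
$$c_\nu^d\,\|H(\Phi_{\mu^\star},\Phi_{\widehat\mu})\|_{L^2([-\nu,\nu]^d)}\leq M_n(\widehat\mu)^{1/2}+Z_n\leq2Z_n+n^{-1/2}.$$
We have $\E Z_n^2\leq C/n$, and changing one observation changes $Z_n$ by at most $C/n$. By the bounded differences inequality, $Z_n\leq Cn^{-1/2}+x$ with probability at least $1-e^{-cnx^2}$.

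Taking for $x$ a small constant and applying Theorem \ref{theo:stab} gives the last assertion. Taking $x=n^{-1/4}$ gives the bounds in expectation, since all the losses are bounded. For the noise we also use
$$|\widehat\Psi_j(t)-\Phi_{Q_j^\star}(t)|\leq2|\Phi_n-\Phi_Y|(te_j)+2|\Phi_{\widehat\mu}-\Phi_{\mu^\star}|(te_j),\qquad t\in I.\qedhere$$
\end{proof}

If the noise is centered with finite variance, the signal need not be centered. Translating $\widehat\M$ by the empirical mean of the $Y_i$ then recovers its actual position, with an additional error of order $n^{-1/2}$.

\subsection{Lower bounds}

Let $\G_k$ be the set of measures in $\G$ whose support has dimension $k$. The infima below are over all estimators.

\begin{theorem}\label{theo:lower}
There is $\Lambda_0=\Lambda_0(d,\beta)$ such that the following holds for $\Lambda\geq\Lambda_0$, $1\leq k<d$ and $n$ large enough.
\begin{itemize}
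\item[(i)] If $Q^\star=\mathcal N(0,s^2I_d)$ with $s>0$ known, then for some $c>0$, which also depends on $s$,
$$\inf_{\widehat\M}\sup_{\mu^\star\in\G_k}\E\,d_H(\widehat\M,\M^\star)\geq cr_n^\beta,\qquad\inf_{\widehat\mu}\sup_{\mu^\star\in\G_k}\E\,W_1(\widehat\mu,\mu^\star)\geq cr_n .$$
\item[(ii)] With suprema over $(\mu^\star,Q^\star)\in\G_k\times\Q(\nu,c_\nu)$,
$$\inf_{\widehat\Phi}\sup\E\|\widehat\Phi-\Phi_{\mu^\star}\|_{L^2([-1,1]^d)}\geq cr_n^{2\beta},\qquad\inf_{\widehat\Psi}\sup\E\|\widehat\Psi-\Phi_{Q_1^\star}\|_{L^2(I)}\geq cr_n^{2\beta}.$$
\end{itemize}
\end{theorem}

The class $\Q(\nu,c_\nu)$ contains $\mathcal N(0,s^2I_d)$ for small $s$. Hence all the rates of Theorem \ref{theo:upper} are minimax when $\Lambda\geq\Lambda_0$. The proof uses oscillating manifolds, as in \cite{GPVW}, and the usual moment comparison for Gaussian mixtures, see for instance \cite{WY}.

\begin{proof}
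Let $m=\lceil3/r_n\rceil$. Take two laws on the closed ball of radius $4$ with the same moments of order less than $m$, and let $\Delta$ be their difference. Let $\gamma$ be the density of $\mathcal N(0,s^2I_d)$. Then
$$\|\Delta*\gamma\|_1^2\leq\int\frac{(\Delta*\gamma)^2}{\gamma}=\iint e^{x\cdot y/s^2}d\Delta(x)d\Delta(y)\leq4\sum_{p\geq m}\frac{(16/s^2)^p}{p!}=n^{-3+o(1)}.$$
So the total variation distance between the laws of the two samples tends to $0$. By Le Cam's two-point lemma, it suffices to find such pairs that are separated in each loss.

Let $\theta$ be uniform on $[0,2\pi)$. Let $S$ be independent of $\theta$ and uniform on the unit sphere of $\R^k$; if $k=1$, take $S=1$. Set
$$X_0=\big((2+S_1)\cos\theta,(2+S_1)\sin\theta,S_2,\ldots,S_k,0,\ldots,0\big),\qquad X_\pm=X_0\pm\tau\cos(m\theta)e_1,$$
where $\tau=\tau_0m^{-\beta}$ and $\tau_0\leq1$ is a small constant. Let $\mu_0,\mu_\pm$ be the laws of these vectors, which are centered, and let $\M_0,\M_\pm$ be their supports.

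On the smooth manifold $\M_0$, each of the coordinates $y_1,y_2$ has a unique and nondegenerate maximum. The maps $X_0\mapsto X_\pm$ are bounded in $C^\beta$ and lie within $C\tau_0$ of the identity in $C^2$, uniformly in $m$. Hence, for small $\tau_0$, the three laws belong to $\G_k$ as soon as $\Lambda$ exceeds some $\Lambda_0$ independent of $m$.

Let $\theta'$ be an independent copy of $\theta$, and $\eta=\tau\cos\theta'$. If $a,a'$ are integers with $|a|+|a'|<m$, then $\E e^{i(a+a'm)\theta}=\E e^{i(a\theta+a'\theta')}$, since both vanish unless $a=a'=0$. As $\eta$ is symmetric, it follows that
\begin{equation}\label{eq:match}
X_+,\ X_-\ \text{and}\ X_0+\eta e_1\ \text{have the same moments of order less than }m.
\end{equation}

The maximum of $y_1$ on $\M_+$ is $3+\tau$. On $\M_-$ it is at most $3-\tau$, because $1-\cos m\theta\leq m^2(1-\cos\theta)$ and $\tau m^2\leq1$. Thus $d_H(\M_+,\M_-)\geq2\tau$, which gives the first bound in (i).

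For the second bound, use the two laws with densities $1\pm\frac12\cos m\theta$ with respect to $\mu_0$. They belong to $\G_k$ and have the same moments of order less than $m$. Testing against the Lipschitz function $\cos(m\theta)/m$ on $\M_0$ shows that their Wasserstein distance is at least $c/m$.

For (ii), choose $s$ with $e^{-s^2\nu^2/2}>c_\nu$, and let $\zeta\sim\mathcal N(0,s^2I_d)$. Compare the signal $X_+$ with noise $\zeta$ to the signal $X_0$ with noise $\zeta+\eta e_1$. Both noises are in $\Q(\nu,c_\nu)$ for large $n$. By \eqref{eq:match}, the two models are asymptotically indistinguishable. Now $\E e^{it\eta}=1-\tau^2t^2/4+O(\tau^4)$ on $[-1,1]$, which separates the noises by $c\tau^2$. By \eqref{eq:match} again,
$$\Phi_{\mu_+}(t)=\Phi_{\mu_0}(t)\,\E e^{it_1\eta}+O((C/m)^m)\quad\text{on }[-1,1]^d,$$
which separates the signals by $c\tau^2$.
\end{proof}

\section{Discussion}\label{sec:discu}

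Over the classes considered here, unknown product noise of any size is no worse than known Gaussian noise for estimating the manifold. It does have a price for the characteristic function of the signal. Near the origin this function can be estimated at rate $n^{-1/2}$ when the noise is known, and only at rate $r_n^{2\beta}$ when it is not. For $k=1$, the proof of Theorem \ref{theo:lower} shows why: a slightly wavy curve cannot be distinguished from an exact circle observed with slightly more noise.

This has a consequence for the earlier approach. When $d=2$, Lemma \ref{lem:dep} shows that the closure of $\{\Phi_\mu:\mu\in\G\}$ satisfies the dependence assumption of \cite{GLL}. By Theorem \ref{theo:lower}(ii), nearly parametric bounds such as \cite[Proposition 1]{CMG} and \cite[Proposition 2]{CGL} cannot hold uniformly over this set. Our example says nothing against fast rates within the model of exact spheres. An erratum to \cite{GLL} has also appeared \cite{Err}. We have not used any quantitative estimate from these papers.

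Several questions remain. Our rates are worst-case rates, and favorable noises should allow faster ones. The estimator is a minimizer over an infinite-dimensional class, and we give no efficient algorithm for it. We use the independence of all coordinates, as in \cite{CMG}; when $d>2$ this is stronger than the two-block assumption of \cite{GLL,CGL}. Finally, Lemma \ref{lem:noise} uses that $e_j$ is normal to $\M$ where $y_j$ is maximal, so it does not cover manifolds with boundary.

\section{Proofs}\label{sec:proofs}

Throughout this section, fix $\chi\geq0$ on $\R$ with $\chi(0)=1$ and $\chi(s)=\int e^{is\xi}\check\chi(\xi)d\xi$, where $\check\chi$ is smooth and supported in $[-1,1]$. Set $\varphi(v)=\prod_{j=1}^d\chi(v_j)$ and $\check\varphi(\xi)=\prod_j\check\chi(\xi_j)$.

\subsection{Proof of Proposition \ref{prop:generic}}

The function $s(u)=\max_{y\in\M}u\cdot y$ is convex, Lipschitz and homogeneous. By Alexandrov's theorem \cite[Section 6.4]{EG}, it has a second order expansion at almost every unit vector $u$. For such $u$, the point $x=\nabla s(u)$ is the unique maximizer of $u\cdot y$ on $\M$, and there is $C_u$ with
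$$(u+w)\cdot y\leq s(u+w)\leq(u+w)\cdot x+C_u|w|^2\qquad\text{for all }w\in\R^d,\ y\in\M .$$
Taking $w=(y-x)/(2C_u)$ gives $u\cdot(x-y)\geq|x-y|^2/(4C_u)$. The Hessian of $-u\cdot g_x$ is therefore positive definite at $0$, and near $0$ by continuity. After almost every rotation, both $e_1$ and $e_2$ are such directions. Use $u=e_2$ for $j=1$ and $u=e_1$ for $j\neq1$. \qed

\subsection{Proof of Lemma \ref{lem:dep}}

Write $iz=\sigma+i\omega$. The class $\G$ is invariant under $y_j\mapsto-y_j$, so we may assume $\sigma\geq0$. We shall build a test function that isolates two points of $\M$ at which the phases do not oppose each other.

Take $x$ and $u$ from (H3); then $u\perp E_x$. Choose a subspace $W\subset E_x\cap e_j^\perp$ of dimension $k-1$, and a unit vector $b\in E_x\cap W^\perp$ with $b_j\geq0$. The vector $\ell=b+(1-b_j)e_j$ satisfies $\ell_j=1$, $1\leq\ell\cdot b\leq2$ and $|\ell|\leq2$. Parametrize the patch at $x$ by $y(s,w)=x+sb+w+g_x(sb+w)$, with $w\in W$, and set
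$$U(s,w)=u\cdot(x-y(s,w)),\qquad V(s,w)=\ell\cdot(y(s,w)-x).$$
The gradients of $U$ and $V$ are Lipschitz, with constants $\Lambda$ and $2\Lambda$. The function $U$ is $(1/\Lambda)$-strongly convex, with $U(0)=0$ and $\nabla U(0)=0$. Let $r>0$ be a small number depending only on $\Lambda$. Until $r$ is fixed, the constants do not depend on it.

\emph{Two points.} For $0<s\leq r$ there is a unique $s'<0$ with $U(s',0)=U(s,0)$. It depends continuously on $s$, and $s/\Lambda\leq|s'|\leq\Lambda s$. For small $r$ we have $\partial_sV(\cdot,0)\in[1/2,3]$ on $[-\Lambda r,\Lambda r]$. Hence $\Delta(s)=V(s,0)-V(s',0)$ lies between $s/2$ and $Cs$, and $\Delta(r)\geq5\Delta(c_1r)$ for some constant $c_1\in(0,1)$.

There is $s\in[c_1r,r]$ with $\cos(\omega\Delta(s))\geq0$. Indeed, either $|\omega|\Delta(c_1r)\leq\pi/2$, or $|\omega|\Delta$ sweeps an interval of length greater than $2\pi$. Fix such an $s$, and put $y^+=y(s,0)$ and $y^-=y(s',0)$.

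\emph{An exponential weight maximal at $y^+$.} With all derivatives taken at $(s,0)$, define
$$\lambda=\sigma\,\partial_sV/\partial_sU\geq0,\qquad p=\lambda\nabla_wU-\sigma\nabla_wV\in W,\qquad\theta=\sigma\ell+\lambda u+p .$$
Then $\theta_j=\sigma$. Since $s/\Lambda\leq\partial_sU\leq\Lambda s$, we have $\sigma\leq Cr\lambda$, $|p|\leq Cr\lambda$ and $\lambda\leq C\sigma/r$.

On the patch, $\theta\cdot(y-x)=\sigma V-\lambda U+p\cdot w$. This function is stationary at $(s,0)$, and it is concave if $r$ is small. It is therefore maximal at $y^+$, and the maximum is nonnegative because the function vanishes at $x$. Outside the patch, (H3) gives $u\cdot(x-y)\geq\Lambda^{-3}$. There, $\theta\cdot(y-x)\leq-\lambda\Lambda^{-3}+Cr\lambda\leq0$ if $r$ is small. We now fix $r$ so that all this holds and $\Lambda r^2\leq\Lambda^{-3}/2$. We obtain
\begin{equation}\label{eq:tilt}
\theta\cdot(y-y^+)\leq0\ \text{ on }\M,\qquad|\theta|\leq CT .
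\end{equation}

\emph{Separation.} Let $\Pi$ be the orthogonal projection on $\R u\oplus W\subset e_j^\perp$, and let $\varrho(y)=\min(|y-y^+|,|y-y^-|)$. We claim that
\begin{equation}\label{eq:sep}
\varrho(y)\leq C|\Pi(y-y^+)|,\qquad y\in\M .
\end{equation}
Outside the patch this follows from $u\cdot(y^+-y)\geq\Lambda^{-3}/2$. If $y=y(s'',w)$, then $|w|\leq|\Pi(y-y^+)|$ and
$$|U(s'',0)-U(s,0)|\leq|u\cdot(y-y^+)|+C|w|.$$
By convexity, the left side is at least $|s''-s|\,U(s,0)/s$ when $s''\geq0$, and at least $|s''-s'|\,U(s',0)/|s'|$ when $s''\leq0$. Both slopes are bounded below, which proves \eqref{eq:sep}.

\emph{Conclusion.} For $S\geq T$, consider
$$J=\int e^{(\theta+i\omega\ell)\cdot(y-y^+)}\,\varphi\big(S\,\Pi(y-y^+)\big)\,d\mu(y).$$
The function $\cos(\omega\ell\cdot(y-y^+))$ is nonnegative at $y^+$ and $y^-$, so it is at least $-2T\varrho(y)$. By \eqref{eq:tilt} and \eqref{eq:sep}, the real part of the integrand is at least $-C(T/S)(1+S\varrho)^{-d}$ on $\M$. On $B(y^+,c/S)$ it is at least $1/2$. By (H2) and \eqref{eq:mass},
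$$\operatorname{Re}J\geq cS^{-k}-C(T/S)S^{-k}.$$
Taking for $S$ a large constant multiple of $T$, we get $|J|\geq cT^{-k}$. On the other hand,
$$J=\int\check\varphi(\xi)\,e^{-it(\xi)\cdot y^+}\,\Phi_\mu(t(\xi))\,d\xi,\qquad it(\xi)=\theta+i\omega\ell+iS\,\Pi\xi .$$
Here $t(\xi)_j=z$, and $|t(\xi)|\leq CT$ on the support of $\check\varphi$. So $|\Phi_\mu(t(\xi))|\geq cT^{-k}e^{-CT}$ for some $\xi$ in this support. \qed

\subsection{Proof of Proposition \ref{prop:factor}}

Let $L_1=8L$ and $\epsilon=e^{-L_2T}$. We write $A\preceq B$ for $A\leq e^{CT}B$, where $C$ does not depend on $L_2$ once $L_2$ is large. On $\D(L_1T)^d$, the functions $\Phi,\tilde\Phi$ and their first derivatives are $\preceq1$ in modulus. Put $\Phi_j(z)=\Phi(ze_j)$ and $\tilde\Phi_j(z)=\tilde\Phi(ze_j)$.

Fix $j$ and write $t=(z,t')$, with $z=t_j$. Consider the Hilbert space $L^2$ of the uniform probability on the torus $\{|t_i|=L_1T,\ i\neq j\}$. In this space define
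$$F(z)=\Phi(z,t')\prod_{i\neq j}\tilde\Phi_i(t_i),\qquad\tilde F(z)=\tilde\Phi(z,t')\prod_{i\neq j}\Phi_i(t_i).$$
They are holomorphic in $z$, and
\begin{equation}\label{eq:HF}
H(z,\cdot)=\Phi_j(z)\tilde F(z)-\tilde\Phi_j(z)F(z).
\end{equation}
Apply Lemma \ref{lem:dep} with $4T$, then Lemma \ref{lem:div} with $R=4LT$ and with $f$ the product of the marginal functions. This gives
\begin{equation}\label{eq:Fbounds}
1\preceq\|F(z)\|\preceq1,\qquad1\preceq\|\tilde F(z)\|\preceq1,\qquad z\in\D(4T).
\end{equation}

\emph{The two vectors are almost proportional.} By \eqref{eq:HF},
$$\Phi_j\,(F\otimes\tilde F-\tilde F\otimes F)=F\otimes H-H\otimes F .$$
Apply Lemma \ref{lem:div} in the variable $z$, with $f=\Phi_j$ and $R=4T$, at each pair of points of the torus. We obtain $\|F\otimes\tilde F-\tilde F\otimes F\|\preceq\epsilon$ on $\D(4T)$. Let $\gamma=\langle\tilde F,F\rangle/\|F\|^2$ and $G=\tilde F-\gamma F$. Since $G\perp F$, the last norm equals $\sqrt2\|F\|\|G\|$. Hence $\|G\|\preceq\epsilon$.

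\emph{The ratio is almost holomorphic.} Differentiation gives $\bar\partial\gamma=\langle G,dF/dz\rangle/\|F\|^2$, so $|\bar\partial\gamma|\preceq\epsilon$. Let $\gamma_j$ be the Cauchy integral of $\gamma$ over the circle $|z|=4T$. It is holomorphic inside the circle, and $|\gamma_j-\gamma|\preceq\epsilon$ there by the Cauchy--Pompeiu formula. Thus $\|\tilde F-\gamma_jF\|\preceq\epsilon$.

For $L_2$ large, \eqref{eq:Fbounds} now shows that $\gamma_j$ has no zero and that $|\gamma_j|\preceq1$. Substituting in \eqref{eq:HF} gives
$$|\tilde\Phi_j-\gamma_j\Phi_j|\preceq\epsilon,\qquad|z|<4T .$$

\emph{Normalization.} Both measures are centered, so $\Phi_j$ and $\tilde\Phi_j$ have value $1$ and derivative $0$ at the origin. Cauchy's inequality gives $|\gamma_j(0)-1|+|\gamma_j'(0)|\preceq\epsilon$. Let $a_j$ be $\log\gamma_j$ minus its Taylor polynomial of degree one at $0$. For $L_2$ large, $|e^{a_j}-\gamma_j|\preceq\epsilon$ on $\D(3T)$. So $\operatorname{Re}a_j\leq CT$ there, and $|a_j|\leq CT$ on $\D(2T)$ by the Borel--Carath\'eodory inequality.

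Finally,
$$\Big(\tilde\Phi-\Phi\prod_je^{a_j}\Big)\prod_j\Phi_j=H+\Phi\Big(\prod_j\tilde\Phi_j-\prod_je^{a_j}\Phi_j\Big),$$
where the $j$-th factors are evaluated at $t_j$. The right side is $\preceq\epsilon$ in modulus on $\D(2T)^d$. Lemma \ref{lem:div} bounds the left side of \eqref{eq:factor} by $e^{CT}\epsilon$, and we take $L_2\geq C+1$. \qed

\subsection{Test functions at scale $h$}

Let $h\in[2/T,1]$, and assume that $\alpha=\alpha(h)\leq1$. Let $k$ be the dimension of $\M$. For $x\in\R^d$, let $\mu_{x,h}$ and $\tilde\mu_{x,h}$ be the images of $h^{-k}\mu$ and $h^{-k}\tilde\mu$ under $y\mapsto(y-x)/h$.

A \emph{test function} is a function $F(v)=\int e^{iv\cdot\xi}\check F(\xi)d\xi$, with $\check F$ smooth and supported in $[-1,1]^d$. We set $\|F\|_*=\|\check F\|_{C^{d+4}}$. The product of a test function and a polynomial is a test function. Let $A_j$ be the operator that multiplies $\check F$ by $\psi_j(\xi_j)$, and let $A=A_1\cdots A_d$.

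By Cauchy's inequalities, $\psi_j-1$ and its derivatives of any fixed order are $O(\alpha)$ on $[-1,1]$. Let $A'$ be any product of distinct $A_j$'s. Then $\|(A'-I)F\|_*\leq C\alpha\|F\|_*$, and integration by parts gives
\begin{equation}\label{eq:op}
|(A'-I)F(v)|\leq C\alpha\|F\|_*(1+|v|)^{-d-4}.
\end{equation}
Next, $\int Fd\tilde\mu_{x,h}=h^{-k}\int\check F(\xi)e^{-i\xi\cdot x/h}\tilde\Phi(\xi/h)d\xi$, and $e^{-T}\leq e^{-2/h}$. So \eqref{eq:factor} yields
\begin{equation}\label{eq:transfer}
\int Fd\tilde\mu_{x,h}=\int AF\,d\mu_{x,h}+O\big(h^{2\beta+d}\|F\|_*\big).
\end{equation}
Together with \eqref{eq:op} and \eqref{eq:mass}, this gives
\begin{equation}\label{eq:rough}
\Big|\int Fd\tilde\mu_{x,h}-\int Fd\mu_{x,h}\Big|\leq C(\alpha+h^{2\beta})\|F\|_* .
\end{equation}
The same statements hold with $\mu$ and $\tilde\mu$ exchanged and $a_j$ replaced by $-a_j$. Indeed, on $\D(2/h)^d$ this only multiplies the error in \eqref{eq:factor} by at most $e^d$.

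\subsection{Proof of Lemma \ref{lem:shape}}

Let $x\in\M$ and $\delta=\operatorname{dist}(x,\tilde\M)$, and let $\tilde k$ be the dimension of $\tilde\M$. By (H2), $\int\varphi\,d\mu_{x,h}\geq c$. For $c_0$ small, \eqref{eq:rough} and \eqref{eq:mass} give
$$c/2\leq\int\varphi\,d\tilde\mu_{x,h}\leq Ch^{\tilde k-k}(1+\delta/h)^{-1}.$$
Hence $\tilde k\leq k$, and $\tilde k=k$ by symmetry. It follows that $\delta\leq Ch$.

Suppose that $\delta>0$, and let $\tilde x$ be a point of $\tilde\M$ nearest to $x$. The unit vector $e=(x-\tilde x)/\delta$ is normal to $\tilde\M$ at $\tilde x$. Let $\tilde\pi$ and $\tilde q$ be the tangent projection and the Taylor polynomial of $\tilde\M$ at $\tilde x$, and set
$$P(y)=e\cdot\big(y-\tilde x-\tilde q(\tilde\pi(y-\tilde x))\big).$$
Then $P(x)=\delta$, and $|P(y)|\leq C|y-\tilde x|^\beta$ on $\tilde\M$ by \eqref{eq:taylor}. Define the polynomials
$$P_h(v)=h^{-1}P(x+hv),\qquad p(v)=h^{-1}P\big(x+h\pi_xv+q_x(h\pi_xv)\big).$$
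Their degrees are bounded, and the coefficients of $P_h$ are bounded because $\delta\leq Ch$. The polynomial $p$ depends only on $\pi_xv$, and $p(0)=\delta/h$. By \eqref{eq:taylor},
$$|P_h|\leq Ch^{\beta-1}(1+|v|)^\beta\ \text{ on }\operatorname{supp}\tilde\mu_{x,h},\qquad|P_h-p|\leq Ch^{\beta-1}|v|^\beta\ \text{ on }\operatorname{supp}\mu_{x,h}.$$
Let $\|p\|$ be the supremum of $|p|$ on the unit ball. The test function $F=P_h\,p\,\varphi/\|p\|$ satisfies $\|F\|_*\leq C$. Applying \eqref{eq:rough} and \eqref{eq:mass}, we get
$$\int p^2\varphi\,d\mu_{x,h}\leq C\|p\|(h^{\beta-1}+\alpha).$$

We now bound the left side from below. Choose $c_1$ such that $\varphi\geq1/2$ on $B(0,3c_1)$. By equivalence of norms, there is $w\in E_x$ with $|w|\leq c_1$ and $|p(w)|\geq c\|p\|$. The point $v_0=w+h^{-1}g_x(hw)$ belongs to the support of $\mu_{x,h}$, and $|v_0|\leq2c_1$ for small $h$. On a ball of fixed radius around $v_0$, we have $|p|\geq c\|p\|/2$ and $\varphi\geq1/2$. By (H2), the integral is at least $c\|p\|^2$. Therefore
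$$\delta/h\leq\|p\|\leq C(h^{\beta-1}+\alpha).$$
Exchanging $\mu$ and $\tilde\mu$ gives the bound on $d_H$.

For $W_1$, it suffices to consider $1$-Lipschitz functions $g$ with $|g|\leq2\Lambda$ that vanish outside $B(0,2\Lambda)$. Let
$$g_h(y)=\Big(h^d\int\varphi\Big)^{-1}\int g(x)\varphi((y-x)/h)\,dx,$$
so that $|g_h-g|\leq Ch$. Apply \eqref{eq:transfer} to $F=\varphi$ and integrate against $g(x)dx$. By Fubini's theorem and \eqref{eq:op},
$$\Big|\int g_h\,d(\tilde\mu-\mu)\Big|\leq C\|(A-I)\varphi\|_{L^1}+Ch^{2\beta}\leq C(\alpha+h).$$
The bound on $W_1$ follows by Kantorovich duality. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

Let $x$ maximize $y_j$ on $\M$. Since $\M$ has no boundary, $e_j\perp E_x$. Set
$$P(v)=v_j-h^{-1}e_j\cdot q_x(h\pi_xv),\qquad\eta=h^{\beta-1}+\alpha .$$
As $q_x$ has no term of degree less than $2$, we can write $P^2=v_j^2+hR$, where $R$ is a polynomial of degree at most $2\beta$ with bounded coefficients. By \eqref{eq:taylor},
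\begin{equation}\label{eq:flat}
|P(v)|\leq Ch^{\beta-1}|v|^\beta,\qquad|v_j|\leq Ch|v|^2\qquad\text{on }\operatorname{supp}\mu_{x,h}.
\end{equation}
By Lemma \ref{lem:shape}, the supports of $\mu_{x,h}$ and $\tilde\mu_{x,h}$ are within distance $C\eta$ of each other. They lie in $B(0,2\Lambda/h)$, where $P$ is $C$-Lipschitz. So on both supports,
\begin{equation}\label{eq:flat2}
|P(v)|\leq C\eta(1+|v|)^\beta,\qquad|v_j|\leq C(1+h|v|^2).
\end{equation}

\emph{The test function.} Let $N=d+6+\lceil2\beta\rceil$, $\kappa=1/(2N+2)$ and $\rho=h^\kappa$. Then
\begin{equation}\label{eq:rho}
\rho^{-N}h^{1/2}=\rho .
\end{equation}
Take $c_0$ small enough that $\rho\leq1/2$. Fix $\xi\in[-1/2,1/2]$ and define
$$f(s)=e^{i\xi s}\chi(\rho s),\qquad w(v)=\prod_{i\neq j}\chi(v_i),\qquad G(v)=f(v_j)w(v).$$
We have $\check f(\zeta)=\rho^{-1}\check\chi((\zeta-\xi)/\rho)$. Hence $G$ is a test function. Its product with any polynomial of degree at most $2\beta$ and bounded coefficients has norm $\|\cdot\|_*$ at most $C\rho^{-N}$.

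On both supports, $G$ decays faster than any power of $1+|v|$, uniformly in $h$ and $\xi$. If $|v_j|\leq|v|/2$, the decay comes from $w$. Otherwise \eqref{eq:flat2} forces $|v|\leq C$ or $|v|\geq c/h$. In the latter case $\rho|v_j|\geq h^{1/2}|v|/2\geq c|v|^{1/2}$, and the decay comes from $f$.

By \eqref{eq:flat2} and \eqref{eq:mass}, the integrals of $P^2G$ against $\mu_{x,h}$ and $\tilde\mu_{x,h}$ are therefore both $O(\eta^2)$. The remainder in \eqref{eq:transfer} is also $O(\eta^2)$, by \eqref{eq:rho}. Thus
\begin{equation}\label{eq:quad}
\int(A-I)(P^2G)\,d\mu_{x,h}=O(\eta^2).
\end{equation}

\emph{The main term.} Let $A'=\prod_{i\neq j}A_i$, which commutes with multiplication by $v_j$. Then
\begin{align*}
(A-I)(P^2G)={}&(A_j-I)(v_j^2G)+v_j^2(A'-I)G\\
&+(A_j-I)(A'-I)(v_j^2G)+h(A-I)(RG).
\end{align*}
By \eqref{eq:op}, \eqref{eq:flat} and \eqref{eq:mass}, the integrals of the last three terms against $\mu_{x,h}$ are respectively $O(h^2\alpha\rho^{-N})$, $O(\alpha^2\rho^{-N})$ and $O(h\alpha\rho^{-N})$. By \eqref{eq:rho} and $\alpha\leq h^{1/2}$, each is $O(\rho\alpha)$.

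The first term equals $b(v_j)w(v)$, where
$$b(s)=-\int e^{is\zeta}(\psi_j(\zeta)-1)\check f''(\zeta)\,d\zeta .$$
Integration by parts gives $|b(s)|+|b'(s)|\leq C\alpha\rho^{-N}(1+|s|)^{-d-4}$. Since $\chi(0)=1$, it follows that
$$|b(v_j)w(v)-b(0)\varphi(v)|\leq C\alpha\rho^{-N}|v_j|(1+|v|)^{-d-4}.$$
By \eqref{eq:flat}, the integral of the right side is $O(h\alpha\rho^{-N})=O(\rho\alpha)$. As $\int\varphi\,d\mu_{x,h}\geq c$, we deduce from \eqref{eq:quad} that
$$|b(0)|\leq C(\eta^2+\rho\alpha).$$

Finally, $\check f$ has integral $1$ and bounded $L^1$ norm, and it is supported in $[\xi-\rho,\xi+\rho]$. Moreover $|\psi_j'''|\leq C\alpha$. Hence
$$b(0)=-\int\psi_j''\check f=-\psi_j''(\xi)+O(\rho\alpha).$$
The lemma follows from $\eta^2\leq2h^{2\beta-2}+2\alpha^2$ and $\alpha\leq\rho$. \qed

\section{Results on holomorphic functions}\label{sec:holo}

The three lemmas below are of a classical kind, and we prove them in the form used above. The first is the extrapolation device introduced in deconvolution by Meister \cite{Mei}.

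\begin{lemma}\label{lem:extra}
Let $H$ be entire on $\C^d$ with $|H(t)|\leq2\exp(2\Lambda\sum_j|t_j|)$. Assume that $\|H\|_{L^2([-\nu,\nu]^d)}\leq m^{-m}$ for an integer $m\geq2$. Then $|H|\leq(CS/m)^m$ on $\D(S)^d$ for $1\leq S\leq m/2$.
\end{lemma}

\begin{proof}
Let $H_m$ be the Taylor polynomial of $H$ of degree $m-1$. For $t\in\D(S)^d$, apply Cauchy's inequalities to $\zeta\mapsto H(\zeta t)$ on $\D(m/S)$. This gives $|H-H_m|\leq4(e^{2\Lambda d}S/m)^m$ on $\D(S)^d$. The case $S=1$ shows that $\|H_m\|_{L^2([-\nu,\nu]^d)}\leq(C/m)^m$.

Expand $H_m$ in the orthonormal basis of products of Legendre polynomials on $[-\nu,\nu]^d$. At most $m^d$ basis elements occur. Each is bounded by $(CS)^m$ on $\D(S)^d$, because the Legendre polynomial of degree $p$ is bounded by $(2|z|+1)^p$ on $\C$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $f,g$ be holomorphic near $\D(2R)^p$, with $f(0)=1$ and $|f|\leq B$ on $\D(2R)^p$. Then
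$$\sup_{\D(R)^p}|g|\leq3^pB^{3^p}\|fg\|_2,$$
where the norm is that of $L^2$ of the uniform probability on the torus $\{|t_1|=\cdots=|t_p|=2R\}$.
\end{lemma}

\begin{proof}
For $t\in\D(R)^p$, the Poisson kernel $P_t$ of the torus is at most $3^p$. By subharmonicity in each variable, $\int\log|f|\geq0$. Hence $\int P_t\log(B/|f|)\leq3^p\log B$. Using subharmonicity again, then Jensen's inequality,
$$\log|g(t)|\leq\int P_t\log|fg|+\int P_t\log\frac1{|f|}\leq\log\big(3^p\|fg\|_2\big)+3^p\log B.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:two}
For every $\vartheta\in(0,1)$ there is $K\geq17$ with the following property. If $f$ is holomorphic near $\D(K)$, with $|f|\leq B$ on $\D(K)$ and $|f|\leq b$ on $[-1/2,1/2]$, then $|f|\leq b^\vartheta B^{1-\vartheta}$ on $\D(4)$.
\end{lemma}

\begin{proof}
We may assume $0<b\leq B$. Let $g(z)=\log|2z+\sqrt{4z^2-1}|$ be the Green function of the complement of $[-1/2,1/2]$. It vanishes on the segment, is at least $\log K$ on $|z|=K$, and is at most $\log17$ on $\D(4)$. By the maximum principle,
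$$\log|f|\leq\log b+\frac{g}{\log K}\log\frac Bb\qquad\text{on }\D(K).$$
Take $K=17^{1/(1-\vartheta)}$.
\end{proof}

\end{document}
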